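# Order Barriers and Higher-Order Schemes for Flatness-Preserving Discretizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flatness-based digital control needs a discrete-time model that is both accurate and flat. We study how accurate such a model can be near an equilibrium and for small sampling times, if it keeps the state and the input of an analytic plant with zero-order hold. For control-affine plants satisfying one of two Lie bracket conditions, we prove that no second-order model is forward-flat or backward-flat. Using both kinds of shifts removes this barrier: every plant that is static feedback equivalent to an explicit triangular form has a flat second-order model, for any number of inputs. A necessary condition for general difference flatness shows that order two cannot be improved within this class, and that there is a differentially flat plant with no flat discretization at all. Finally, for cascades with a controllable linear part, including the planar VTOL aircraft and the rate-controlled quadrotor, even the exact sampled-data model is flat at generic points.

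## 1. Introduction

Differential flatness (Fliess et al., 1995) reduces trajectory planning and tracking to the choice of a flat output. For a digital implementation one would like to apply the same methods to a discrete-time model of the plant, but sampling can destroy the structure on which they rest. For static feedback linearizability this has long been known (Grizzle, 1986; Arapostathis et al., 1989), and approximate linearization under sampling has been studied by Barbot et al. (1996).

For flat plants that are not static feedback linearizable, the usual remedy is an Euler discretization in structurally flat triangular coordinates (Diwold et al., 2022b). The resulting model is forward-flat, but only first-order accurate. Other approaches enlarge the input by multirate sampling (Grizzle and Kokotović, 1988), or start from a linearizing dynamic extension (Jindal et al., 2025). Exact discretizations are known to be flat in particular cases, notably for the wheeled mobile robot (Aranda-Bricaire and Moog, 2008; Diwold et al., 2022a).

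Meanwhile, difference flatness has been extended to flat outputs with backward-shifts (Guillot and Millérioux, 2020; Diwold et al., 2022a). Two subclasses can be tested efficiently. Forward-flatness is decided by the test of Kolar et al. (2023). Schrotshamer et al. (2026) showed that a system is backward-flat exactly when an associated, time-reversed system is forward-flat, and a direct test followed in Kolar et al. (2026). For general flatness, the conditions of Kaldmäe (2021) involve free choices and partial differential equations, so they are difficult to use for proving that a system is not flat.

Our starting point is that the associated system of an exact discretization is the exact discretization with negative sampling time. An accurate model is therefore nearly symmetric under time reversal, whereas forward- and backward-flatness single out a direction of time. This leads to the following results, all for analytic plants, near an equilibrium and for small sampling times.

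- Every plant that is static feedback equivalent to an explicit block triangular form has a symmetric, flat discretization of order two (Theorem 6).
- Under either of two bracket conditions on a control-affine plant, no discretization of order two is forward- or backward-flat (Theorem 7). This covers all two-input plants with a non-involutive input distribution, as well as the planar VTOL aircraft.
- Every flat discrete-time system with invertible state transition satisfies explicit rank conditions (Theorem 8). Consequently, some triangular plants have no flat discretization of order three. Moreover, a flat polynomial plant with seven states and two inputs, not affine in the inputs, has no flat discretization of any order (Theorem 9).
- For cascades with a controllable linear part, the exact discretization is flat at generic points (Theorem 10).

Thus, for plants like the VTOL aircraft, improving on first order is possible, but only outside the two subclasses covered by the existing tests. We do not characterize all plants that have a flat discretization of a given order.

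The paper is organized as follows. Section 2 fixes the notions of discretization and flatness. Section 3 constructs the second-order models, and Section 4 proves the order barriers. Section 5 treats exact discretizations and illustrates the results by the VTOL aircraft.

**Notation.** A superscript $+$ denotes one forward-shift, and $u_{[i]}$, $i\in\mathbb Z$, is the $i$-th shift of $u$. The Lie bracket is $[X,Y]=(\partial_xY)X-(\partial_xX)Y$, where inputs are treated as parameters. We sum over repeated component indices, but not over block indices.

## 2. Discretizations and Flatness

### 2.1 Discretizations

We consider analytic plants
$$\dot x=F(x,u),\qquad \dim x=n,\quad \dim u=m,\tag{1}$$
near an equilibrium, which we place at the origin, and assume $\operatorname{rank}\partial_uF(0,0)=m$. Let $\Phi_T(x,u)$ be the solution at time $T$ for the constant input $u$.

**Definition 1.** A *discretization of order $p\ge1$* is a system
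$$x^+=f_T(x,u),\qquad f_T=\Phi_T+O(T^{p+1}),\tag{2}$$
where $f_T$ is analytic in $(T,x,u)$ near the origin and $f_T(0,0)=0$. It is *exact* if $f_T=\Phi_T$, and *symmetric* if $f_{-T}(\cdot,u)$ is the inverse of $f_T(\cdot,u)$.

No particular numerical method is prescribed. A discretization of order $p$ is also one of every lower order. "For small $T$" means for all $T$ in some interval $(0,T_0)$, which may depend on the discretization.

### 2.2 Flatness of Discrete-Time Systems

For small $T$, a discretization is an analytic system $x^+=f(x,u)$ with $f(0,0)=0$, invertible $\partial_xf$, and $\operatorname{rank}\partial_uf=m$. We only consider such systems. Their trajectories have the coordinates $x$ and $u_{[i]}$, $i\in\mathbb Z$, and $\delta$ denotes the forward-shift operator.

**Definition 2** (Diwold et al., 2022a; Schrotshamer et al., 2026). The system is *flat* around the origin if there is an $m$-tuple $y$ of smooth functions of finitely many trajectory coordinates such that $x$ and $u$ are locally smooth functions of finitely many shifts $y_{[i]}$. It is *forward-flat* if only $u_{[i]}$ and $y_{[i]}$ with $i\ge0$ are needed, and *backward-flat* if only those with $i\le0$ are needed.

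We also use two weaker notions, in the algebraic framework of Aranda-Bricaire et al. (1996). Let $\mathcal K$ be the quotient field of the convergent, or of the formal, real power series in finitely many trajectory coordinates. In both cases $\delta$ is an automorphism of $\mathcal K$. Put $\Omega=\operatorname{span}_{\mathcal K}\{\mathrm dx,\ \mathrm du_{[i]}: i\in\mathbb Z\}$.

**Definition 3.** The system is *generically flat* (convergent case) or *formally flat* (formal case) if there is $y\in\mathcal K^m$ such that the $\mathrm dy_{[i]}$, $i\in\mathbb Z$, span $\Omega$. The forward and backward versions are obtained by restricting the shifts as in Definition 2.

Generic flatness allows the flat output and the parameterization to have singularities, which may include the equilibrium. Flat systems are formally flat, by taking Taylor series, and so are generically flat systems. We prove all negative results for formal flatness, so they hold for all three notions.

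The forms $\mathrm dy^j_{[i]}$ in Definition 3 are automatically a basis. Indeed, $\Omega$ is a module of rank $m$ over the Ore domain $\mathcal K[\delta,\delta^{-1}]$, since $\mathrm du$ generates a free submodule whose quotient is finite-dimensional over $\mathcal K$. Any $m$ generators of such a module are free.

**Remark 4.** Let $\psi(\cdot,u)$ be the inverse of $f(\cdot,u)$. The *associated system* of Schrotshamer et al. (2026) is
$$z^+=\psi(z,v).\tag{3}$$
The substitution $z_{[i]}=x_{[1-i]}$, $v_{[i]}=u_{[-i]}$ interchanges $\delta$ and $\delta^{-1}$. Hence a system is backward-flat if and only if (3) is forward-flat. This is their result, and the same substitution proves it for Definition 3. If $f_T$ is a discretization of order $p$ of (1), then $\psi_T$ is a discretization of order $p$ of $\dot x=-F(x,u)$.

## 3. Flat Discretizations of Order Two

We say that (1) is in *triangular form* if the following holds. The $n+m$ variables $(x,u)$ are partitioned into blocks $w_0,\dots,w_L$, and the states are partitioned into blocks $x_1,\dots,x_L$. Each component of $x_j$ belongs to $w_{<j}=(w_0,\dots,w_{j-1})$, we have $\dim x_j=\dim w_j$, and
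$$\dot x_j=F_j(w_{<j},w_j),\qquad \det\partial_{w_j}F_j(0)\neq0,\qquad j=1,\dots,L.\tag{4}$$
The equations determine $w_1,w_2,\dots$ successively, so $w_0$ is a flat output. The same reasoning shows that the Euler discretization of (4) is forward-flat. The inputs may occur in any block and may enter nonlinearly.

The following scheme is a variant of the Störmer–Verlet method (Hairer et al., 2006). It places each variable either on the sampling instants (label $N$) or on the midpoints between them (label $M$). The choice of the labels and the elimination in Step 2 are what preserve flatness.

**Algorithm 5.** Given a plant (4):

1. Label all inputs $M$. For $j=L,\dots,1$, the variables of $w_j$ are already labelled, since they are inputs or belong to some $x_i$ with $i>j$. Write $w_j=(w_j^M,w_j^N)$. Choose $\dim w_j^M$ components $x_j^N$ of $x_j$ whose right-hand sides $F_j^N$ have an invertible Jacobian $\partial_{w_j^M}F_j^N(0)$. Label them $N$, and label the remaining components $x_j^M$ by $M$.

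2. Solve $\dot x_j^N=F_j^N$ for $w_j^M$ and substitute the result into the remaining equations of the block:
$$w_j^M=\omega_j(w_{<j},w_j^N,\dot x_j^N),\qquad \dot x_j^M=G_j(w_{<j},w_j^N,\dot x_j^N).\tag{5}$$
The matrix $\partial_{w_j^N}G_j(0)$ is a Schur complement of $\partial_{w_j}F_j(0)$ and hence invertible.

3. Introduce midpoint values $X^M$ for the states labelled $M$. Let $w^\flat$, $w^\sharp$, $w^\circ$ be the lists of all variables in which $x^M$ is replaced by $X^M$, and $x^N$ by $x^N$, $x^{N,+}$, $\tfrac12(x^N+x^{N,+})$, respectively. With $r_j=F_j^N(w^\circ)$, define one step by
$$x_j^{N,+}-x_j^N=T\,r_j,\tag{6a}$$
$$X_j^M-x_j^M=\tfrac T2\,G_j(w^\flat_{<j},w_j^{N,\flat},r_j),\tag{6b}$$
$$x_j^{M,+}-X_j^M=\tfrac T2\,G_j(w^\sharp_{<j},w_j^{N,\sharp},r_j).\tag{6c}$$

**Theorem 6.** *Suppose that (1) is static feedback equivalent at the origin to a triangular form (4). Then (1) has a symmetric discretization of order two, in its original state and input, that is flat around the origin for small $T$. The flat output depends only on $(x,u)$ and equals $w_0+O(T)$.*

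**Proof.** Assume first that the plant is in the form (4). At $T=0$, the equations (6) reduce to $x^+=x$, $X^M=x^M$. By the implicit function theorem they define $x^+$ and $X^M$ as analytic functions of $(T,x,u)$, which vanish for $(x,u)=0$. Exchanging $x$ with $x^+$ and $T$ with $-T$ preserves (6a) and interchanges (6b) and (6c). Thus the scheme is symmetric.

*Accuracy.* Subtracting (6c) from (6b) gives $X^M=\tfrac12(x^M+x^{M,+})+O(T^2)$. The points $w^\flat$ and $w^\sharp$ have the mean $w^\circ$ and the distance $O(T)$. Hence the mean of the two values of $G_j$ equals, up to $O(T^2)$,
$$G_j(w^\circ_{<j},w_j^{N,\circ},r_j)=F_j^M(w^\circ).$$
Adding (6b) and (6c) and using (6a), we obtain
$$x^+-x=T\,F\big(\tfrac12(x+x^+),u\big)+O(T^3).\tag{7}$$
The exact solution also satisfies (7), and (7) determines $x^+$ up to $O(T^3)$. So the order is two.

*Flatness.* Along a trajectory, define the *principal value* of a variable at step $k$ as its entry in $w^\flat(k)$. This is $x^N(k)$, $X^M(k)$ or $u(k)$. Let $y$ consist of the principal values of $w_0$. It is a function of $(x,u)$ and equals $w_0+O(T)$.

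Suppose that the principal values of $w_{<j}$ are analytic functions of finitely many shifts of $y$. Since $x_j$ belongs to $w_{<j}$, the same holds for $X_j^M$ and, by (6a), for $r_j$. Adding (6c) at step $k-1$ to (6b) at step $k$ eliminates $x_j^M(k)$:
$$X_j^M(k)-X_j^M(k-1)=\tfrac T2\Big[G_j\big(w^\sharp_{<j}(k-1),w_j^N(k),r_j(k-1)\big)+G_j\big(w^\flat_{<j}(k),w_j^N(k),r_j(k)\big)\Big].$$
The only unknown here is $w_j^N(k)$. The Jacobian with respect to it at the origin is $T\,\partial_{w_j^N}G_j(0)$, which is invertible. So $w_j^N(k)$ is an analytic function of shifts of $y$. By (5), the principal value of $w_j^M$ is then
$$\omega_j\big(w^\circ_{<j}(k),\ \tfrac12(w_j^N(k)+w_j^N(k+1)),\ r_j(k)\big).$$
By induction, all principal values are parameterized by $y$. These include $u$ and $x^N$, and (6b) gives $x^M$. Thus $y$ is a flat output.

*Original coordinates.* Let $x=\Psi(\tilde x)$, $u=\alpha(\tilde x,\tilde u)$ transform the given plant into (4). We supplement (6) by
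$$x=\Psi(\tilde x),\qquad x^+=\Psi(\tilde x^+),\qquad u=\alpha\big(\tfrac12(\tilde x+\tilde x^+),\tilde u\big).$$
These equations define $\tilde x^+$ and $u$ analytically in $(T,\tilde x,\tilde u)$, and they are again symmetric. At $T=0$ we have $u=\alpha(\tilde x,\tilde u)$. Hence, for small $T$, the map $(\tilde x,\tilde u)\mapsto(x,u)$ is a regular static feedback transformation of the discrete-time system, and it preserves flatness.

For constant $\tilde u$, the midpoint rule shows that the exact solution satisfies (7) with $u=\alpha(\tfrac12(\tilde x+\tilde x^+),\tilde u)$. The scheme satisfies the same relation, so its order is two. ∎

The feedback $\alpha$ is only used to construct the model. The plant itself is driven by the piecewise constant input $\tilde u$.

## 4. Order Barriers

### 4.1 Forward- and Backward-Flat Discretizations

Consider a control-affine plant
$$\dot x=F(x,u)=g_0(x)+u^jg_j(x),\tag{8}$$
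and put $D=\operatorname{span}\{g_1,\dots,g_m\}$ and $D_2=D+[g_0,D]$. The spans are taken over the meromorphic germs in $x$, so the following conditions only concern generic ranks.

**Theorem 7.** *Suppose that (8) satisfies one of the following conditions:*

*(i) No nonzero $Y\in D$ satisfies $[D,Y]\subset D$.*

*(ii) $D$ is involutive, $\dim D_2=2m$, and no nonzero $Y\in D$ satisfies $[D,[g_0,Y]]\subset D_2$.*

*Then, for small $T$, a discretization of order two is neither forward-flat nor backward-flat, not even formally.*

Both conditions are invariant under state transformations and affine static feedback. For $m=2$, condition (i) just says that $D$ is not involutive.

**Proof.** The conditions are unchanged when $F$ is replaced by $-F$. By Remark 4 it therefore suffices to exclude forward-flatness. We follow the sequence of distributions of Kolar et al. (2023), with $T$ as a variable.

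Let $\mathcal M$ and $\mathcal M'$ be the fields of meromorphic germs in $(T,x)$ and in $(T,x,u)$. For $Y\in\mathcal M^n$ define
$$Y^*=(\partial_xf_T\,Y)\big(\psi_T(x,u),u\big),\qquad \beta_j=T^{-1}(\partial_{u^j}f_T)\big(\psi_T(x,u),u\big).$$
For a subspace $\Delta\subset\mathcal M^n$, let $E(\Delta)$ be the $\mathcal M'$-span of the $\beta_j$ and of the $Y^*$ with $Y\in\Delta$. Its dimension is at most $m+\dim\Delta$. Put
$$\Delta_0=0,\qquad \Delta_{k+1}=E(\Delta_k)\cap\mathcal M^n.$$
This sequence is increasing, so it stabilizes at some $\Delta=E(\Delta)\cap\mathcal M^n$.

*Step 1: If $\Delta\ne\mathcal M^n$, then $f_T$ is not formally forward-flat for small $T$.*

Choose an analytic basis $Y_\alpha$ of $\Delta$, and analytic rows $\varpi_l$ that span the annihilator of $E(\Delta)$. A vector in $\mathcal M^n$ lies in $E(\Delta)$ exactly if it is annihilated by all Taylor coefficients of the $\varpi_l$ with respect to $u$. Hence finitely many of these coefficients form a matrix $P(T,x)$ with kernel $\Delta$ and positive rank. A nonzero analytic germ in $(T,x)$ remains a nonzero germ in $x$ for every small $T>0$. So $P$ and the $Y_\alpha$ keep their generic ranks when such a $T$ is fixed.

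Suppose that $y$ is a formal forward-flat output, and write
$$\mathrm dx=\sum_{i\ge0}a_i\,\mathrm dy_{[i]},\qquad \mathrm du=\sum_{i\ge0}e_i\,\mathrm dy_{[i]}.$$
The sums are finite. The coefficient matrices are unique and therefore depend only on $x,u,u_{[1]},\dots$. Comparing coefficients in $\mathrm dx_{[1]}=\partial_xf_T\,\mathrm dx+\partial_uf_T\,\mathrm du$ gives
$$\delta(a_i)=\partial_xf_T\,a_{i+1}+\partial_uf_T\,e_{i+1}.$$

If $Pa_{i+1}=0$, then the columns of $a_{i+1}$ are combinations of the $Y_\alpha$, and so $\varpi_l(x_{[1]},u)\,\delta(a_i)=0$. In the coordinates $(x_{[1]},u,u_{[1]},\dots)$, the matrix $\delta(a_i)$ does not depend on $u$. Expanding in $u$ gives $P(x_{[1]})\delta(a_i)=0$, that is, $Pa_i=0$. By downward induction, $Pa_i=0$ for all $i$. Then $P\,\mathrm dx=0$, a contradiction.

*Step 2: Expansions in $T$.*

Call a germ *regular* if it has a denominator not divisible by $T$. Regular germs form a discrete valuation ring and have expansions $Z=Z^0+TZ^1+\cdots$. Hence each $\Delta_k$ has a regular basis whose values at $T=0$ are independent. Let $\Delta_k^0$ be the span of these values.

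Since $f_T=\Phi_T+O(T^3)$, for regular $Y$ we have
$$\beta_j=g_j-\tfrac T2[F,g_j]+O(T^2),\qquad \mathcal LY:=\frac{Y-Y^*}{T}=[F,Y]-\tfrac T2\big[F,[F,Y]\big]+O(T^2).\tag{9}$$

*Step 3: Under (i), $\Delta=0$.*

A regular $Z\in\Delta_1$ has the form $Z=\eta^j\beta_j$ with regular coefficients $\eta=\eta_0+T\eta_1+\cdots$. From $Z^0=\eta_0^jg_j$ we see that $\eta_0$ does not depend on $u$. By (9),
$$Z^1\equiv-\tfrac12\eta_0^j[F,g_j]\mod D.$$
Differentiating with respect to $u^i$ gives $[g_i,Z^0]\in D$ for all $i$. Hence $Z^0=0$. It follows that $\Delta_1=0$ and $\Delta=0$.

*Step 4: Under (ii), $\dim\Delta\le m<n$.*

Here $Y\mapsto[g_0,Y]$ induces an isomorphism $D\to D_2/D$. For $Z\in D_2$, the class of $[g_i,Z]$ modulo $D_2$ depends linearly over functions on the class of $Z$ modulo $D$. Condition (ii) thus means
$$Z\in D_2,\quad [g_i,Z]\in D_2\ \text{ for all } i\quad\Longrightarrow\quad Z\in D.\tag{10}$$
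We prove by induction on $k\ge1$ that every regular $Z\in\Delta_k$ satisfies
$$Z^0\in D,\qquad Z^1+\tfrac12[g_0,Z^0]\in D+[g_0,\Delta_{k-1}^0].\tag{11}$$

Let $k\ge0$, and assume (11) for all indices up to $k$. Let $Y_\alpha$ be a basis of $\Delta_k$ as in Step 2. Since $\Delta_k\subset\Delta_{k+1}\subset E(\Delta_k)$, the vectors $\mathcal LY_\alpha$ lie in $E(\Delta_k)$. At $T=0$ they are congruent to $[g_0,Y_\alpha^0]$ modulo $D$. So the $\beta_j$ and $\mathcal LY_\alpha$ are independent at $T=0$, and they form a basis of $E(\Delta_k)$. Every regular $Z\in\Delta_{k+1}$ is therefore of the form
$$Z=\eta^j\beta_j+\lambda^\alpha\mathcal LY_\alpha$$
with regular coefficients.

At order zero, $Z^0\equiv\lambda_0^\alpha[g_0,Y_\alpha^0]$ modulo $D$, so $\lambda_0$ does not depend on $u$. Put $Y=\lambda_0^\alpha Y_\alpha\in\Delta_k$. At order one,
$$Z^1\equiv\lambda_0^\alpha\Big([F,Y_\alpha^1]-\tfrac12\big[F,[F,Y_\alpha^0]\big]\Big)\mod D_2.$$
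We differentiate with respect to $u^i$ and use $Y_\alpha^0\in D$, $Y_\alpha^1\in D_2$, and the involutivity of $D$. This gives $\big[g_i,\,Y^1-\tfrac12[g_0,Y^0]\big]\in D_2$. By (10),
$$Y^1-\tfrac12[g_0,Y^0]\in D.\tag{12}$$

Suppose that $Y^0\ne0$, and let $l\le k$ be minimal with $Y^0\in\Delta_l^0$. Choose a regular $\tilde Y\in\Delta_l$ with $\tilde Y^0=Y^0$. Then $(Y-\tilde Y)/T$ is a regular element of $\Delta_k$, so $Y^1-\tilde Y^1\in D$. Applying (11) to $\tilde Y$ and subtracting (12) yields
$$[g_0,Y^0]\in D+[g_0,\Delta_{l-1}^0].$$
Hence $Y^0\in\Delta_{l-1}^0$, a contradiction.

Thus $\lambda_0=0$ and $Z^0=\eta_0^jg_j\in D$. Modulo $D$, the terms of order one now read
$$Z^1\equiv-\tfrac12[g_0,Z^0]+\lambda_1^\alpha[g_0,Y_\alpha^0].$$
This proves (11) for $k+1$. Consequently $\dim\Delta\le m<n$.

In both cases, Step 1 completes the proof. ∎

### 4.2 A Necessary Condition for Flatness

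To obtain barriers for general flatness, we need a condition that does not depend on the number of shifts in the flat output. The following one is a discrete-time counterpart of the ruled manifold criterion of Sluis (1993) and Rouchon (1994), and likewise uses the extreme variables of a flat parameterization.

For a system $x^+=f(x,u)$, define
$$b_j(x,u)=(\partial_xf)^{-1}\partial_{u^j}f,\qquad c_j(x,u,u_{[1]})=(\partial_xf)^{-1}\,b_j\big(f(x,u),u_{[1]}\big).$$
These vector fields are familiar from accessibility theory (Jakubczyk and Sontag, 1990). Up to sign, the $b_j$ are the input directions of the associated system. We write $\partial_i=\partial_{u^i}$ and $\tilde\partial_i=\partial_{u^i_{[1]}}$.

**Theorem 8.** *Let the system be formally flat, and let $\mathcal N$ be a connected neighborhood of the origin on which the $b_j$ and $c_j$ are analytic. At every point of $\mathcal N$ there are nonzero $\xi,\eta,\tilde\xi,\tilde\eta\in\mathbb C^m$ such that*
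$$\operatorname{rank}\{b_j,\ \xi^i\eta^l\partial_ib_l\}\le m,\tag{13a}$$
$$\operatorname{rank}\{c_j,\ \tilde\xi^i\tilde\eta^l\tilde\partial_ic_l\}\le m,\tag{13b}$$
$$\operatorname{rank}\{b_j,\ c_j,\ \xi^i\partial_ib_j,\ \tilde\eta^l\tilde\partial_jc_l,\ \xi^i\tilde\eta^l\partial_ic_l\}\le4m-2,\tag{13c}$$
*where $j$ runs through $1,\dots,m$. At the origin, (13a) also has a solution with nonzero real $\xi,\eta$.*

**Proof.** The basis $\mathrm dy^j_{[i]}$ defines derivations $\partial/\partial y^j_{[i]}$ of $\mathcal K$. They commute because $\mathrm d^2=0$. Write $\mathrm dx=\sum_{i=r}^sa_i\,\mathrm dy_{[i]}$, where column $\mu$ of $a_s$ and column $\nu$ of $a_r$ are nonzero. Put
$$V_k=\partial/\partial y^\mu_{[s+k+1]},\qquad W_k=\partial/\partial y^\nu_{[r+k]}.$$
Then $V_k$ annihilates $x_{[l]}$ for $l\le k$, but not $x_{[k+1]}$. Likewise, $W_k$ annihilates $x_{[l]}$ for $l\ge k+1$, but not $x_{[k]}$.

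Let $\xi=V_0u$ and $\eta=W_0u$. From $V_0x_{[1]}=\partial_uf\,\xi$ we get $\xi\neq0$. From $W_0x_{[1]}=0$ we get $W_0x=-\eta^lb_l$, so $\eta\ne0$. Since $V_0W_0x=W_0V_0x=0$,
$$\xi^i\eta^l\partial_ib_l+(V_0\eta^l)\,b_l=0.\tag{14}$$
This is (13a) over $\mathcal K$. Shifting (14) and multiplying by $(\partial_xf)^{-1}$ gives (13b), with $\tilde\xi=V_1u_{[1]}$ and $\tilde\eta=W_1u_{[1]}$.

Next, $W_1x_{[2]}=0$ implies
$$W_1x=-(W_1u^l)\,b_l-\tilde\eta^lc_l.$$
Applying $V_0$, which annihilates the left-hand side, we find
$$\xi^i\tilde\eta^l\partial_ic_l\in\operatorname{span}\{b_j,\ \xi^i\partial_ib_j\}+\operatorname{span}\{c_j,\ \tilde\eta^l\tilde\partial_jc_l\}.$$
By (14) and its shift, each of the two spans has dimension at most $2m-1$. This proves (13c) over $\mathcal K$.

The conditions (13) are homogeneous in each of the four vectors. By elimination theory, their solvability over an algebraically closed field is equivalent to the vanishing of finitely many polynomials in the entries of the $b_j$, the $c_j$ and their derivatives. These polynomials vanish in $\mathcal K$. As they are analytic functions, they vanish throughout $\mathcal N$.

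For the last claim, multiply $\xi$ and $\eta$ by common denominators. Take the coefficient vectors of their lowest monomials in a graded monomial order. The coefficient of the product of these two monomials in the minors of (13a) shows that the two real vectors solve (13a) at the origin. ∎

### 4.3 Flat Discretizations

**Theorem 9.**

*(i) For $m=1$ and $m=2$ there is a static feedback linearizable plant in triangular form such that no discretization of order three is formally flat for small $T$.*

*(ii) There is a polynomial plant with $n=7$ and $m=2$, differentially flat around the origin, such that no discretization is formally flat for small $T$.*

**Proof.** (i) Consider
$$\dot x_1=x_2+x_2^2,\qquad \dot x_2=u,$$
with real variables for $m=1$ and complex variables for $m=2$. (For $m=1$, obstructions of this kind are classical; see Arapostathis et al., 1989.) The exact discretization is
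$$x_1^+=x_1+T(x_2+x_2^2)+\tfrac{T^2}2u(1+2x_2)+\tfrac{T^3}3u^2,\qquad x_2^+=x_2+Tu.$$
Identify real input vectors $\xi,\eta$ of unit length with elements of $\mathbb R$ or $\mathbb C$. For every discretization of order three, we obtain at the origin
$$\eta^lb_l=\big(-\tfrac{T^2}2\eta,\ T\eta\big)+O(T^4),\qquad \xi^i\eta^l\partial_ib_l=\big(-\tfrac{T^3}3\xi\eta,\ 0\big)+O(T^4).$$
As $T\to0$, the span of the $b_l$ tends to the subspace $x_1=0$. Since $|\xi\eta|=1$, condition (13a) has no real solution for small $T$.

(ii) Take the state $(s,w^1,\dots,w^4,q,p)$ and the input $(a,v)$, and define
$$H=w^2\partial_{w^1}+w^3\partial_{w^2}+w^4\partial_{w^3}+(q+q^2)\partial_{w^4}+p\,\partial_q,$$
$$N(r)=\partial_{w^4}-r\,\partial_{w^3}+\tfrac{r^2}2\partial_{w^2}-\tfrac{r^3}6\partial_{w^1},$$
$$G(a)=\partial_p-a\,\partial_q+\int_0^a(a-r)(1+2q+2rp)\,N(r)\,\mathrm dr.$$
The plant is
$$F=a\,\partial_s+a^2\partial_{w^1}+H+v\,G(a).\tag{15}$$

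*The plant is flat.* Let $A$ be the matrix with $Aw=(w^2,w^3,w^4,0)$, so that $N(r)=e^{-rA}e_4$. The flow $\exp(aH)$ maps $(w,q,p)$ to
$$z=\Big(e^{aA}w+\int_0^ae^{(a-r)A}e_4\big(q+rp+(q+rp)^2\big)\mathrm dr,\ \ q+ap,\ \ p\Big).$$
Its differential maps $G(a)$ to $\partial_p$ and preserves $H$ and $\partial_{w^1}$. Along the solutions of (15) we therefore have
$$\dot s=a,\qquad \dot z=(1+\dot a)H(z)+a^2\partial_{w^1}+v\,\partial_p.$$
Near the origin, the functions $s$ and $z^1$ and their derivatives successively determine $a$, $z^2,\dots,z^6$ and $v$. They also determine $(w,q,p)=\exp(-aH)(z)$. Thus $(s,z^1)$ is a flat output.

*No discretization is flat.* Denote input derivatives of $F$ by subscripts, and evaluation at $u_{[1]}$ by a tilde. For any discretization, $f_T=x+TF+O(T^2)$ implies
$$\frac{b_j}T\to F_j,\quad \frac{\partial_ib_j}T\to F_{ij},\quad \frac{c_j}T\to\tilde F_j,\quad \frac{\tilde\partial_ic_j}T\to\tilde F_{ij},\quad \frac{\partial_ic_j}{T^2}\to[F_i,\tilde F_j]\tag{16}$$
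as $T\to0$. For the last limit, note that $c_j$ is the pullback of $b_j(\cdot,u_{[1]})$ by $f_T(\cdot,u)$, and that this pullback acts as $Y\mapsto Y+T[F,Y]+O(T^2)$.

Fix a small $\tau>0$, and evaluate at $x=0$, $u=(0,0)$, $u_{[1]}=(\tau,0)$. For small $T$, this point lies in a neighborhood $\mathcal N$ as in Theorem 8. Suppose that $f_T$ is formally flat for a sequence $T\to0$. Normalize the four vectors in (13) and pass to a convergent subsequence. Then the limits (16) also satisfy (13).

For $v=0$ we have
$$F_a=\partial_s+2a\,\partial_{w^1},\qu\ F_v=G(a),\quad F_{aa}=2\partial_{w^1},\quad F_{av}=G'(a),\quad F_{vv}=0.$$
At $x=0$, we have $G(0)=\partial_p$, $G'(0)=-\partial_q$ and
$$G(\tau)=\partial_p-\tau\partial_q+\int_0^\tau(\tau-r)N\,\mathrm dr,\qquad G'(\tau)=-\partial_q+\int_0^\tau N\,\mathrm dr,$$
$$[G(0),G(\tau)]=2\int_0^\tau r(\tau-r)N\,\mathrm dr.$$
The seven vectors
$$\partial_s,\quad \partial_{w^1},\quad G(0),\quad G'(0),\quad G(\tau),\quad G'(\tau),\quad [G(0),G(\tau)]\tag{17}$$
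are independent. Indeed, modulo the first four, the last three consist, up to constant factors, of the integrals of $\tau-r$, $1$ and $r(\tau-r)$ against $1,r,r^2$. Both triples are bases of the quadratic polynomials, on which the $L^2(0,\tau)$ product is nondegenerate.

In the limit, (13a) thus requires
$$\xi^a\eta^a=0,\qquad \xi^a\eta^v+\xi^v\eta^a=0.$$
Since $\xi,\eta\ne0$, this forces $\xi^a=\eta^a=0$. In the same way, (13b) gives $\tilde\eta^a=0$. But then the vectors in (13c) span all of (17). Their rank is $7>4m-2$, a contradiction. ∎

Hence the order in Theorem 6 cannot be raised for the triangular class as a whole, and the triangular form cannot be replaced by differential flatness.

## 5. Exact Discretizations

### 5.1 Cascades with a Linear Part

Individual plants can exceed order two. Consider a cascade
$$\dot{\bar x}=\bar F(\bar x,\bar u),\qquad \dot z=A(\bar x,\bar u)z+B(\bar x,\bar u)v+c(\bar x,\bar u).\tag{18}$$
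The next proof uses the module-theoretic view of linear controllability due to Fliess (1992).

**Theorem 10.** *Assume that*

*(a) the exact discretization of the $\bar x$-subsystem is generically flat for small $T$, and*

*(b) every neighborhood of the origin contains an analytic trajectory $(\bar x(t),\bar u(t))$ along which $\dot z=Az+Bv$ is controllable.*

*Then the exact discretization of (18) is generically flat for small $T$.*

**Proof.** Sampling gives $z^+=A_Tz+B_Tv+c_T$, where the coefficients are analytic in $(\bar x,\bar u)$ and $A_T$ is invertible. Let $C_K$ be the Jacobian of $z_{[K]}$ with respect to $(v,\dots,v_{[K-1]})$.

Choose boxes $U_1,U_2$ around the origin and a time $\tau_0>0$ such that solutions starting in $U_1$, with inputs in $U_2$, stay in the domain of analyticity up to time $\tau_0$. Take a trajectory as in (b) inside $U_1\times U_2$. By analyticity, controllability holds on each of its subintervals, so we may assume that its duration $\tau$ is less than $\tau_0$.

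Replace $\bar u(t)$ by its sampled and held values, and put $K=\lfloor\tau/T\rfloor$. As $T\to0$, the matrix $T^{-1}C_KC_K^\top$ converges to the controllability Gramian. So $C_K$ has full row rank at some point of the connected set $U_1\times U_2^K$ for small $T$. It therefore has full row rank over the field $\bar{\mathcal K}$ of meromorphic germs of the $\bar x$-subsystem.

Let $\mathcal A$ be the $\bar{\mathcal K}$-span of $1$, $z$ and all $v_{[i]}$. Then $\mathcal A/\bar{\mathcal K}$ is a finitely generated module of rank $\dim v$ over $\mathcal R=\bar{\mathcal K}[\delta,\delta^{-1}]$.

We claim that this module is torsion-free. The shifts of a torsion element $h=\lambda z+\sum_i\mu_iv_{[i]}$ span a finite-dimensional space. If $\mu_i\neq0$ for some $i\ge0$, its forward-shifts would contain arbitrarily high shifts of $v$. If $\mu_i\ne0$ for some $i<0$, its backward-shifts would contain arbitrarily low ones. Thus $h=\lambda z$. The same applies to the torsion element $\delta^Kh$, which gives $\delta^K(\lambda)C_K=0$ and hence $h=0$.

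The ring $\mathcal R$ is a left and right principal ideal domain, so its finitely generated torsion-free modules are free (Cohn, 1985). Lift a basis to $\hat y\in\mathcal A^{\dim v}$. Then $z$ and $v$ are affine functions of shifts of $\hat y$ with coefficients in $\bar{\mathcal K}$. If $\bar y$ is a generic flat output of the sampled $\bar x$-subsystem, the differentials of the shifts of $(\bar y,\hat y)$ therefore span $\Omega$. ∎

The theorem can be applied repeatedly to longer cascades. It makes no claim that the parameterization is regular at the equilibrium.

### 5.2 Examples

**Example 11.** The planar VTOL aircraft with gravitational acceleration $\gamma>0$ is
$$\ddot p^1=-u^1\sin\theta+\varepsilon u^2\cos\theta,\qquad \ddot p^2=u^1\cos\theta+\varepsilon u^2\sin\theta-\gamma,\qquad \ddot\theta=u^2.\tag{19}$$
We consider it near hover and write $\omega=\dot\theta$. With the flat output $y=(p^1-\varepsilon\sin\theta,\ p^2+\varepsilon\cos\theta)$ of Martin et al. (1996) and the new input $v=(u^1-\varepsilon\omega^2)\cos\theta-\gamma$, it takes the triangular form
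$$\dot y=\sigma,\qquad \dot\sigma^2=v,\qquad \dot\sigma^1=-(v+\gamma)\tan\theta,\qquad \dot\theta=\omega,\qquad\dot\omega=u^2.$$

*Second order.* Algorithm 5 labels $y,\theta$ by $M$ and $\sigma,\omega$ by $N$. With $Y=y+\tfrac T2\sigma$ and $\Theta=\theta+\tfrac T2\omega$, it gives
$$\sigma^+=\sigma+T\big(-(v+\gamma)\tan\Theta,\ v\big),\qquad \omega^+=\omega+Tu^2,$$
$$y^+=Y+\tfrac T2\sigma^+,\qquad \theta^+=\Theta+\tfrac T2\omega^+.$$
The flat output is $Y$, since
$$Y_{[1]}-2Y+Y_{[-1]}=T^2\big(-(v+\gamma)\tan\Theta,\ v\big),$$
$$\sigma=\frac{Y-Y_{[-1]}}T,\qquad \omega=\frac{\Theta-\Theta_{[-1]}}T.$$
This parameterization is regular at hover.

*The barrier.* We have $g_1=\partial_{\sigma^2}-\tan\theta\,\partial_{\sigma^1}$ and $g_2=\partial_\omega$. These fields commute, and
$$[g_0,g_1]=-\partial_{y^2}+\tan\theta\,\partial_{y^1}-\omega\sec^2\!\theta\,\partial_{\sigma^1},\qquad [g_0,g_2]=-\partial_\theta.$$
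Thus $\dim D_2=4$. The brackets $[g_i,[g_0,g_j]]$ vanish for $i=j$ and equal $-\sec^2\!\theta\,\partial_{\sigma^1}\notin D_2$ for $i\neq j$. So condition (ii) of Theorem 7 holds. No second-order discretization of (19) is forward- or backward-flat for small $T$.

*The exact model.* The plant (19) is a cascade (18) over the linear controllable subsystem $\ddot\theta=u^2$. Its translational part is controllable by $u^1$ if no nonzero affine function $\lambda(t)\in\mathbb R^2$ is orthogonal to the thrust direction for all $t$. This holds along $\tan\theta=\kappa t^2$ for every $\kappa\ne0$. By Theorem 10, the exact sampled-data model with the physical inputs is generically flat for small $T$. By Theorem 7, it is neither forward- nor backward-flat.

**Example 12.** A quadrotor controlled by its thrust $v$ and its body rates $\bar u$ is described by
$$\dot R=R\,S(\bar u),\qquad \ddot p=v\,Re_3-\gamma e_3,$$
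where $R\in SO(3)$ and $S(\bar u)$ is the skew-symmetric matrix of $\bar u$. The sampled attitude system $R^+=R\exp(TS(\bar u))$ is flat, with local coordinates of $R$ as flat output. Condition (b) holds along motions with $Re_3$ proportional to $(\kappa t^2,\kappa t^4,1)$, $\kappa\neq0$, by the same argument as above. Hence the exact sampled-data model is generically flat for small $T$.

## 6. Conclusion

We have related the accuracy of a flat discretization to the kind of shifts in its parameterization. For triangular control-affine plants satisfying one of the conditions of Theorem 7, forward- and backward-flat models are limited to order one, whereas a flat model of order two can be written down explicitly. Order two is the best that holds for all triangular plants, although cascades with a controllable linear part have generically flat exact discretizations. Outside the triangular class, a differentially flat plant can have no flat discretization with the same state and input. It remains open to characterize the plants that admit a flat discretization of a prescribed order.
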